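\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage,enumitem,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[assumption]{Example}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Mart}{\mathscr M}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\MCov}{\operatorname{MCov}}
\newcommand{\Ent}{\operatorname{Ent}}
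\newcommand{\tr}{\operatorname{tr}}
\newcommand{\QC}{\mathrm{QC}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Refining Time before Space:\\ From $q_x$-Bass Martingales to Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the $q_x$-Bass calibration scheme computes when both its time step $h$ and its spatial mesh $\delta$ are finite and small. In every dimension, the scheme $\Gamma$-converges to a transport problem whose explicit cost depends on $\lim\delta/\sqrt h$, and which has the intended value only if this limit is zero. On the line, $n$ time steps require $N\gg\sqrt n$ grid points per date, wherever they are placed. On a fixed one-dimensional lattice and with Brownian reference, the optimizers converge as $h\to0$ to the martingale Schr\"odinger bridge of a random walk, although the scheme contains no entropic term.
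\end{abstract}

\section{Introduction}

Calibration by optimal transport looks for a martingale that matches market data and whose volatility stays near that of a reference model \cite{GuLoWa19}. For a Brownian reference and two prescribed marginals, this is the martingale Benamou--Brenier problem \cite{BaBeHuKa20}. Its solution, the Bass martingale, can be computed by a fixed-point iteration \cite{CoHe21}. The one-period construction has been extended to general reference laws \cite{Ts24} and to reference kernels $q_x$ that depend on the starting point \cite{Ma26a}.

Marini \cite{Ma26b} uses these $q_x$-Bass martingales to approach problems such as
\begin{equation}\label{eq:MOT}
MOT(\mu,\nu):=\inf\Big\{\EE\int_0^1\|\sigma_t-\hs(t,M_t)\|^2dt:\ dM_t=\sigma_t\,dB_t,\ M_0\sim\mu,\ M_1\sim\nu\Big\}.
\end{equation}
Let $h=1/n$ and $s_i=ih$, and let $q^{(i)}_x$ be the transition kernel of $d\widehat M_t=\hs(t,\widehat M_t)\,dB_t$ over $[s_i,s_{i+1}]$. The scheme minimizes
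\begin{equation}\label{eq:F}
F(\eta):=\sum_{i=0}^{n-1}\ \inf_{\pi\in\Mart(\eta_i,\eta_{i+1})}\int\Wcal_2^2(\pi_x,q_x^{(i)})\,\eta_i(dx)
\end{equation}
over chains $\eta=(\eta_i)_{i=0}^n$ that increase in convex order and satisfy the constraints. In computations, the $\eta_i$ are restricted to finite grids. Two results justify this procedure. Without grids, the error is $O(\sqrt h)$ \cite[Theorem~3.3]{Ma26b}. For fixed $h$, nothing is lost by taking the infimum over all finite grids \cite[Proposition~4.4]{Ma26b}. Together they describe the limit in which space is refined first.

In this paper we ask what the scheme computes when this order is not respected, for instance when a user keeps the grid and adds time steps. The answer depends on the ratio $\kappa=\delta/\sqrt h$, where $\delta$ is the spatial mesh.

Section~\ref{sec:lattice} introduces the quantized covariance $\QC_\kappa$, which measures how well a lattice-valued variable can correlate with a Gaussian. In Section~\ref{sec:joint} we prove that, in every dimension and for every $\kappa\in[0,\infty]$, the scheme $\Gamma$-converges to a transport problem with Lagrangian
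\begin{equation}\label{eq:lagrangian}
\Lcal_\kappa(t,x,\alpha):=\tr\alpha+\|\hs(t,x)\|^2-2\,\QC_\kappa(\alpha,\hs(t,x)),
\end{equation}
where $\alpha$ is the instantaneous covariance (Theorem~\ref{thm:joint}). For $\kappa=0$ we recover \eqref{eq:MOT}. For $\kappa>0$ the value is strictly larger whenever $\mu\ne\nu$. The scheme therefore needs $\delta^2\ll h$, which reverses the stability condition for explicit finite differences.

Section~\ref{sec:size} makes this quantitative on the line. The fully discrete error is $O(\sqrt h+\delta/\sqrt h)$ (Theorem~\ref{thm:rate}). Moreover, the obstruction is not caused by the lattice structure: even with freely chosen, time-dependent grids of $N$ points, convergence requires $N/\sqrt n\to\infty$ (Theorem~\ref{thm:atoms}).

Section~\ref{sec:entropy} treats the regime $\kappa\to\infty$ for a Brownian reference on the line. The first-order limit is then the same for all martingales, and Theorem~\ref{thm:entropy} shows that the scheme breaks the tie by minimizing
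\[
\EE\int_0^1(\alpha_t\log\alpha_t-\alpha_t+1)\,dt .
\]
On a fixed lattice, this functional is a multiple of the relative entropy with respect to the continuous-time random walk, and the optimizers converge to the corresponding martingale Schr\"odinger bridge. If $\delta\to0$ as well, their limit points minimize the reciprocal specific relative entropy of Backhoff and Zhang \cite{BaZh26}. The entropy arises because a lattice move is now a rare event. Its best covariance with a Gaussian is the Gaussian isoperimetric profile at its probability, and the second-order behaviour of that profile near zero is $r\log r$. Section~\ref{sec:extensions} gives examples. In particular, for Bernoulli terminal laws the scheme converges to the Moran model or to the Wright--Fisher diffusion.

Restrictions linking the two meshes are known for other variational schemes. Hraivoronska and Santambrogio \cite{HrSa25} prove convergence of the fully discrete JKO scheme when the space step is negligible against the time step. Braides, Gelli and Novaga \cite{BrGeNo10} find modified interface motions at a critical ratio. By contrast, several Eulerian discretizations of dynamic transport converge unconditionally \cite{La21,BaBeVi26}. For martingale transport, spatial discretization with a fixed number of dates is studied in \cite{GuOb19}. Our Eulerian formulation follows Huesmann and Trevisan \cite{HuTr19}.

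The functional $\alpha\log\alpha$ appears as a limit of relative entropies of trinomial trees in \cite{AvFrHoSa97,BaZh26}, and related limits for Poissonized models are computed in \cite{BuDeReZh26}. Martingale Schr\"odinger bridges are studied in \cite{HL19,NuWi24,BaBeBiLe26}, and \cite{HLMPT26} interpolates between the Schr\"odinger and Bass problems. In all these works, entropy is part of the problem from the start. To our knowledge, its emergence from the Wasserstein cost \eqref{eq:F} has not been observed, and no joint space--time limit was known for this scheme.

\paragraph{Notation.}
Probability measures on $\RR^d$ have finite second moments and converge in $\Wcal_2$. We write $\preceq_c$ for the convex order, $\Mart(\mu,\nu)$ for the martingale couplings, and $v(\mu,\nu):=\int|x|^2d(\nu-\mu)$. Matrices carry the Hilbert--Schmidt product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The law $N(0,t\,\Id)$ is denoted by $\gamma_t$, and $\MCov(\pi,\gamma_1)$ is the largest value of $\EE[\xi\cdot Z]$ with $\xi\sim\pi$ and $Z\sim\gamma_1$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, $I:=\varphi\circ\Phi^{-1}$ is the Gaussian isoperimetric profile. Finally, $f(r):=r\log r-r+1$.

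\section{Lattice chains and the quantized covariance}\label{sec:lattice}

We first reduce the scheme to Gaussian kernels and then study a single step. As in \cite{Ma26b}, the Brownian motion in \eqref{eq:MOT} is fixed, and the initial $\sigma$-algebra supports a uniform random variable. The following holds throughout.

\begin{assumption}
The map $\hs:[0,1]\times\RR^d\to\RR^{d\times d}$ is bounded and $L$-Lipschitz, and its singular values are at least $\lambda>0$. If $d=1$, we take $\hs>0$.
\end{assumption}

Fix a full-rank lattice $\Lambda\subset\RR^d$, with $\Lambda=\ZZ$ if $d=1$. For $\mu\preceq_c\nu$ carried by $\delta\Lambda$, set
\[
MWT_{h,\delta}(\mu,\nu):=\inf\{F(\eta):\ \eta_0=\mu,\ \eta_n=\nu,\ \eta_i(\delta\Lambda)=1\text{ for all }i\}.
\]
If $\nu$ has compact support, only finitely many points can be charged, and this is a finite-dimensional problem of the kind solved in \cite[Section~4]{Ma26b}.

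\begin{definition}[Walk]
A walk is a square-integrable martingale $(X_i)_{i=0}^n$ in a filtration $(\Gcal_i)$, together with variables $Z_i\sim\gamma_1$ such that $Z_i$ is independent of $\Gcal_i$. With $\Delta X_i:=X_{i+1}-X_i$ and $\hs_i:=\hs(s_i,X_i)$, its cost is
\[
J(X):=\sum_{i=0}^{n-1}\EE|\Delta X_i-\sqrt h\,\hs_iZ_i|^2 .
\]
\end{definition}

For a walk from $\mu$ to $\nu$,
\begin{equation}\label{eq:J}
J(X)=v(\mu,\nu)+h\sum_i\EE\|\hs_i\|^2-2\sqrt h\sum_i\EE[\Delta X_i\cdot\hs_iZ_i].
\end{equation}

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item For every chain $\eta$, $|F(\eta)^{1/2}-\inf J(X)^{1/2}|\le C\sqrt h$, where the infimum is over walks with marginals $\eta$. The constant depends only on $\hs$, and is zero if $\hs$ is constant.
\item If two walks $X,Y$ have the same filtration, the same $Z_i$ and $X_0=Y_0$, then $|J(X)^{1/2}-J(Y)^{1/2}|\le(1+L)\|X_n-Y_n\|_{L^2}$.
\item For fixed $h$, the infimum of $J$ over walks from $\mu$ to $\nu$, either in $\RR^d$ or on a given lattice, is attained and is lower semicontinuous in $(\mu,\nu)$.
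\end{enumerate}
\end{lemma}

\begin{proof}
Replace $q_x^{(i)}$ in \eqref{eq:F} by the law of $x+\sqrt h\,\hs(s_i,x)Z$. Then $F(\eta)$ becomes $\inf J$: one inequality follows by conditioning on $X_i$, the other by gluing optimal couplings. By It\^o's isometry, the two kernels are at $\Wcal_2$-distance at most $Ch$. Minkowski's inequality gives (i). It also gives (ii), since $\sum_i\EE|\Delta X_i-\Delta Y_i|^2=\EE|X_n-Y_n|^2\ge\EE|X_i-Y_i|^2$.

For (iii), note that when the endpoints converge, the laws of $(X_i,X_{i+1},Z_i)$ are tight and uniformly square-integrable. The martingale property and the independence of $X_i$ and $Z_i$ pass to the limit, and the limits can be glued into a walk.
\end{proof}

The rescaled increment $\Delta X_i/\sqrt h$ of a lattice walk lies in $\kappa\Lambda$, where $\kappa=\delta/\sqrt h$. Put $\Lambda_\kappa:=\kappa\Lambda$ for $0<\kappa<\infty$, $\Lambda_0:=\RR^d$ and $\Lambda_\infty:=\{0\}$.

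\begin{definition}[Quantized covariance]
For matrices $\alpha\ge0$ and $S$, let
\[
\QC_\kappa(\alpha,S):=\max\big\{\EE[\xi\cdot SZ]:\ Z\sim\gamma_1,\ \xi\in\Lambda_\kappa\text{ a.s.},\ \EE[\xi\xi^T]\le\alpha\big\}.
\]
\end{definition}

By weak compactness, the maximum is attained and is upper semicontinuous in $\alpha$. Multiplying $(\xi,Z)$ by an independent sign, we may take the maximizer symmetric. The function $\QC_\kappa$ is nonnegative, concave and nondecreasing in $\alpha$, and $\sqrt{\tr\alpha}$-Lipschitz in $S$. Moreover, $\QC_\infty=0$, and the classical formula \cite{OlPu82} gives
\begin{equation}\label{eq:QC0}
\QC_\kappa(\alpha,S)\le\QC_0(\alpha,S)=\tr(S^T\alpha S)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:QC}
For $\Gamma>0$, let $H_\kappa(\Gamma,S):=\EE\max_{e\in\Lambda_\kappa}(2e\cdot SZ-e\cdot\Gamma e)$.
\begin{enumerate}
\item $H_\kappa(\Gamma,S)$ is jointly continuous in $\kappa\in[0,\infty]$, $\Gamma>0$ and $S$, and
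\[
2\,\QC_\kappa(\alpha,S)=\inf_{\Gamma>0}\{\langle\Gamma,\alpha\rangle+H_\kappa(\Gamma,S)\}.
\]
\item If $\kappa>0$, $\alpha\ne0$ and $S$ is invertible, then $\QC_\kappa(\alpha,S)<\QC_0(\alpha,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum in $H_\kappa$ is continuous in the parameters and lies between $0$ and $SZ\cdot\Gamma^{-1}SZ$, so $H$ is continuous. The function $\sup_\alpha\{2\QC_\kappa(\alpha,S)-\langle\Gamma,\alpha\rangle\}$ equals $H_\kappa(\Gamma,S)$ for $\Gamma>0$. It is nonincreasing in $\Gamma$, and infinite unless $\Gamma\ge0$. The Fenchel--Moreau theorem gives (i).

For (ii), write a maximizer as $\xi=AZ+\xi'$, with $\xi'$ uncorrelated with $Z$. Then $\QC_\kappa(\alpha,S)=\langle A,S\rangle\le\QC_0(AA^T,S)$ and $AA^T+\EE[\xi'\xi'^T]\le\alpha$. As $\QC_0(\cdot,S)$ is strictly increasing, equality in \eqref{eq:QC0} forces $AA^T=\alpha$ and $\xi'=0$. But a nonzero centred Gaussian cannot take values in $\Lambda_\kappa$.
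\end{proof}

\begin{example}\label{ex:round}
The maximum in $H_\kappa$ is attained at the lattice point nearest to $\Gamma^{-1}SZ$ in the norm defined by $\Gamma$. For $d=1$, the best increment is thus a rounded Gaussian, and
\[
\QC_\kappa(\alpha,1)=2\kappa\sum_{k\ge1}\varphi\big((k-\tfrac12)u\big),\quad\text{where }u>0\text{ solves }\ \alpha=2\kappa^2\sum_{k\ge1}(2k-1)\Phi\big(-(k-\tfrac12)u\big).
\]
For fixed $\alpha>0$ and $\kappa\to0$, Sheppard's classical correction for rounding gives $\QC_\kappa(\alpha,1)=\sqrt{\alpha-\kappa^2/12}+o(\kappa^2)$.
\end{example}

We shall also use Hoeffding's covariance identity, which for a real variable $\xi\sim\pi$ reads
\begin{equation}\label{eq:hoeffding}
\MCov(\pi,\gamma_1)=\int_\RR I\big(\PP(\xi>y)\big)\,dy .
\end{equation}

\section{The joint limit in space and time}\label{sec:joint}

Since $\Lcal_\kappa$ grows only linearly in $\alpha$, variance may concentrate in the limit. We therefore formulate the limit problem in terms of measures.

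\begin{definition}[Flows]
Let $\mu\preceq_c\nu$. The set $\FP(\mu,\nu)$ consists of pairs $(\rho,m)$ of measures on $[0,1]\times\RR^d$. Here $\rho=dt\,\rho_t(dx)$ is a probability measure, $m$ is finite with positive semidefinite matrix values, and
\begin{equation}\label{eq:FP}
\int\phi(1,\cdot)\,d\nu-\int\phi(0,\cdot)\,d\mu=\int\partial_t\phi\,d\rho+\frac12\int\langle D^2\phi,dm\rangle,\qquad\phi\in C_c^\infty([0,1]\times\RR^d).
\end{equation}
With $m=\alpha\rho+m^s$ the Lebesgue decomposition, we set
\[
\Jcal_\kappa(\rho,m):=v(\mu,\nu)+\int\big(\|\hs\|^2-2\QC_\kappa(\alpha,\hs)\big)\,d\rho,\qquad MOT_\kappa(\mu,\nu):=\inf_{\FP(\mu,\nu)}\Jcal_\kappa .
\]
\end{definition}

A cut-off argument extends \eqref{eq:FP} to functions $\phi=\theta(t)\psi(x)$ with $D^2\psi$ bounded. Hence $\tr m$ has total mass $v(\mu,\nu)$, and $\Jcal_\kappa=\int\Lcal_\kappa(t,x,\alpha)\,d\rho$ when $m^s=0$. Testing with convex $\psi$, we may also choose $t\mapsto\rho_t$ increasing in convex order, with $\rho_0=\mu$ and $\rho_1=\nu$.

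By Taylor's formula, every walk $X$ from $\mu$ to $\nu$ defines an element of $\FP(\mu,\nu)$ through
\begin{equation}\label{eq:taylor}
\rho_t=\Law(X_{\lfloor nt\rfloor}),\qquad
\int\langle\Gamma,dm\rangle=\sum_i\EE\int_0^12(1-\theta)\,\Delta X_i\cdot\Gamma(s_{i+1},X_i+\theta\Delta X_i)\Delta X_i\,d\theta .
\end{equation}
Let $\mathscr G$ be the class of bounded, Lipschitz, uniformly positive definite matrix fields on $[0,1]\times\RR^d$. The next result is proved in the appendix.

\begin{proposition}[The limit problems]\label{prop:limit}
\begin{enumerate}
\item If $(\mu_n,\nu_n)\to(\mu,\nu)$, every sequence $(\rho_n,m_n)\in\FP(\mu_n,\nu_n)$ has a subsequence converging weakly to an element of $\FP(\mu,\nu)$.
\item The infimum $MOT_\kappa(\mu,\nu)$ is attained, and every flow satisfies
\begin{equation}\label{eq:dual}
2\int\QC_\kappa(\alpha,\hs)\,d\rho=\inf_{\Gamma\in\mathscr G}\Big\{\int\langle\Gamma,dm\rangle+\int H_\kappa(\Gamma,\hs)\,d\rho\Big\}.
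\end{equation}
\item $MOT_0=MOT$.
\item Let $\mu\ne\nu$. Then no minimizer of $\Jcal_0$ has $\alpha=0$ $\rho$-a.e., and $MOT_\kappa(\mu,\nu)>MOT(\mu,\nu)$ for every $\kappa\in(0,\infty]$.
\end{enumerate}
\end{proposition}

Given meshes $\delta_n>0$, a \emph{lattice approximation} of $(\mu,\nu)$ is a sequence of pairs $\mu_n\preceq_c\nu_n$ carried by $\delta_n\Lambda$ and converging to $(\mu,\nu)$. We write $\kappa_n:=\delta_n\sqrt n$ and $v_n:=v(\mu_n,\nu_n)$.

\begin{theorem}[Joint limit]\label{thm:joint}
Let $\mu\preceq_c\nu$, $\delta_n\to0$ and $\kappa_n\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item Every lattice approximation satisfies $\liminf_nMWT_{1/n,\delta_n}(\mu_n,\nu_n)\ge MOT_\kappa(\mu,\nu)$.
\item If $d=1$, every lattice approximation satisfies
\begin{equation}\label{eq:conv}
MWT_{1/n,\delta_n}(\mu_n,\nu_n)\longrightarrow MOT_\kappa(\mu,\nu).
\end{equation}
In any dimension, every sequence $\mu_n\to\mu$ carried by $\delta_n\Lambda$ can be completed to a lattice approximation satisfying \eqref{eq:conv}.
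\item If \eqref{eq:conv} holds and $\eta^n$ are asymptotically optimal chains, the measures $dt\,\eta^n_{\lfloor nt\rfloor}(dx)$ are tight. Each limit point is the first component of a minimizer of $\Jcal_\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:walk}(i), we may work with walks. We omit their dependence on $n$.

\emph{Step 1: lower bound.} Take lattice walks from $\mu_n$ to $\nu_n$. Along a subsequence, their flows \eqref{eq:taylor} converge to some $(\rho,m)\in\FP(\mu,\nu)$. Let
\begin{equation}\label{eq:xi}
\xi_i:=h^{-1/2}\Delta X_i\,\one_{\{|\Delta X_i|\le h^{1/4}\}}\in\Lambda_{\kappa_n}.
\end{equation}
Chebyshev's inequality gives $h\sum_i\PP(|\Delta X_i|>h^{1/4})\le\sqrt h\,v_n$. H\"older's inequality with exponents $(2,4,4)$ then yields
\begin{equation}\label{eq:trunc}
\sqrt h\sum_i\EE[\Delta X_i\cdot\hs_iZ_i]=h\sum_i\EE[\xi_i\cdot\hs_iZ_i]+O(h^{1/8}).
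\end{equation}
Let $\Gamma\in\mathscr G$ and $\Gamma_i:=\Gamma(s_i,X_i)$. By the definition of $H$ and the independence of $Z_i$ and $X_i$,
\begin{align}
2h\sum_i\EE[\xi_i\cdot\hs_iZ_i]&\le h\sum_i\EE\big[\xi_i\cdot\Gamma_i\xi_i+H_{\kappa_n}(\Gamma_i,\hs_i)\big]\nonumber\\
&\le\int\langle\Gamma,dm_n\rangle+\int H_\kappa(\Gamma,\hs)\,d\rho_n+o(1).\label{eq:lower}
\end{align}
The second inequality uses the truncation in \eqref{eq:xi}, the Lipschitz property of $\Gamma$, and Lemma~\ref{lem:QC}(i). Let $n\to\infty$ and take the infimum over $\Gamma$. By \eqref{eq:J} and \eqref{eq:dual}, $\liminf J(X)\ge\Jcal_\kappa(\rho,m)$. This proves (i) and (iii).

\emph{Step 2: lattice increments with prescribed covariance.} Fix $\beta>0$, a compact set of matrices $\alpha>0$ and a bounded set of matrices $S$. We claim that, for large $n$ and all such $(\alpha,S)$, there is a symmetric pair $(\xi,Z)$ with $Z\sim\gamma_1$ and
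\begin{equation}\label{eq:increment}
\xi\in\kappa_n\Lambda,\qquad\EE[\xi\xi^T]=\alpha,\qquad|\xi|\le C(1+\kappa_n),\qquad\EE[\xi\cdot SZ]\ge\QC_\kappa(\alpha,S)-\beta .
\end{equation}
Start from a symmetric maximizer for $\QC_\kappa(\alpha,S)$ and replace it by $0$ when its norm exceeds $R$. By H\"older's inequality, this changes its covariance with $SZ$ by $O(R^{-1/2})$. Next apply an odd nearest-point map onto $\kappa_n\Lambda$. The resulting displacement tends to zero uniformly on bounded subsets of $\Lambda_\kappa$. Finally, replace the result by $0$ with an independent probability $\theta$. For large $R$, small $\theta$ and large $n$, we obtain a bounded $\xi'$ satisfying the last condition in \eqref{eq:increment}, and $\alpha':=\alpha-\EE[\xi'\xi'^T]$ lies in a fixed compact set of positive definite matrices.

To supply the missing covariance we use a finite stencil, as in \cite{MoWa53}. The convex cone generated by $\{ee^T:e\in\Lambda\}$ is dense in the positive semidefinite cone, so it contains its interior. By compactness, there are a finite set $E\subset\Lambda\setminus\{0\}$ and $c>0$ such that each $\alpha'$ equals $\sum_{e\in E}c_e\,ee^T$, with $c_e\ge0$ and $\sum c_e\le c$. Let $k=\lceil\sqrt c/\kappa_n\rceil$. Add to $\xi'$ an independent variable that takes each value $\pm k\kappa_ne$ with probability $c_e/(2k^2\kappa_n^2)$ and is zero otherwise. The sum satisfies \eqref{eq:increment}.

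\emph{Step 3: upper bound.} Apply Lemma~\ref{lem:density} to a minimizer of $\Jcal_\kappa$, obtaining a coefficient $a$ and a ball $O$. Start a Markov chain from $\mu_n$ with increments $\sqrt h\,\xi$, where $\xi$ is given by \eqref{eq:increment} for $(\alpha,S)=(a,\hs)(s_i,X_i)$. The increments are centred, have covariance $h\,a(s_i,X_i)$, and are bounded by $C(\sqrt h+\delta_n)\to0$. The chains therefore converge in law to the diffusion with covariance $a$ \cite[Theorem~7.4.1]{EtKu86}.

By ellipticity, the exit time from $O$ is almost surely continuous at this diffusion. So the stopped chains converge too, and their terminal laws converge in $\Wcal_2$ because $O$ is bounded. A step costs at most $h(\Lcal_\kappa(s_i,X_i,a(s_i,X_i))+2\beta)$ before the exit, and $h\Lcal_\kappa(s_i,X_i,0)$ after it. Thus $\limsup J(X)\le MOT_\kappa(\mu,\nu)+3\beta$.

A diagonal argument as $\beta\to0$ yields lattice walks started from $\mu_n$ such that
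\[
\Law(X_n)\to\nu,\qquad\max_i\|\Delta X_i\|_{L^\infty}\to0,\qquad\limsup J(X)\le MOT_\kappa(\mu,\nu).
\]
Taking $\nu_n=\Law(X_n)$ proves the second part of (ii).

\emph{Step 4: prescribed terminal laws.} Let $d=1$ and let $\nu_n$ be given. Lemma~\ref{lem:stop} provides stopping times $T$ with $\Law(X_T)\preceq_c\nu_n$ and $\|X_n-X_T\|_{L^2}\to0$. Put $Y_i=X_{i\wedge T}$ for $i<n$, and draw $Y_n\sim\nu_n$ from a martingale kernel applied to $X_T$. Then $Y$ is a lattice walk from $\mu_n$ to $\nu_n$, and $\EE|Y_n-X_T|^2=v(\Law(X_T),\nu_n)\to0$. Lemma~\ref{lem:walk}(ii) gives $J(Y)-J(X)\to0$.
\end{proof}

\section{The size of the grids}\label{sec:size}

In this section $d=1$. Let $\mu^\delta$ be the measure obtained from $\mu$ by splitting the mass at each point between its two neighbours in $\delta\ZZ$, preserving the barycentre.

\begin{theorem}[Fully discrete error]\label{thm:rate}
For $\mu\preceq_c\nu$ and $\delta\le1$,
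\[
MWT_{h,\delta}(\mu^\delta,\nu^\delta)\le MOT(\mu,\nu)+\|\hs\|_\infty\frac{\delta}{\sqrt h}+C(\sqrt h+\delta),
\]
where $C$ depends only on $\hs$ and on a bound for $v(\mu,\nu)$. If $\mu$ and $\nu$ are carried by $\delta\ZZ$, then also $MWT_{h,\delta}(\mu,\nu)\ge MOT(\mu,\nu)-C\sqrt h$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:walk}(i) and the estimate \eqref{eq:Gh} in the appendix.

For the upper bound, let $M$ be admissible in \eqref{eq:MOT}. Changing the sign of $dB$ where $\sigma<0$, we may assume $\sigma\ge0$ without increasing the cost. Extend $M$ beyond time $1$ with $\sigma=1$, and set
\[
\tau_i:=\inf\{t\ge s_i:M_t\in\delta\ZZ\},\qquad X_i:=M_{\tau_i},\qquad Z_i:=h^{-1/2}(B_{\tau_i+h}-B_{\tau_i}).
\]
In the filtration stopped at the times $\tau_i$, this is a lattice walk with $\Law(X_i)=\Law(M_{s_i})^\delta$. Moreover, $\EE\int_{s_i}^{\tau_i}\sigma_t^2\,dt=\EE|X_i-M_{s_i}|^2\le\delta^2/4$.

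If $\tau_i\le s_{i+1}$, then $[\tau_i,s_{i+1}]\subseteq[\tau_i,\tau_{i+1}\wedge(\tau_i+h)]$. Since $\hs_i\sigma_t\ge0$, It\^o's isometry and the Cauchy--Schwarz inequality give
\[
\sqrt h\,\EE[\Delta X_i\,\hs_iZ_i]\ge\EE\Big[\hs_i\int_{\tau_i\wedge s_{i+1}}^{s_{i+1}}\sigma_t\,dt\Big]\ge\EE\Big[\hs_i\int_{s_i}^{s_{i+1}}\sigma_t\,dt\Big]-\|\hs\|_\infty\frac{\delta\sqrt h}{2}.
\]
Also $\sum_i\EE|\Delta X_i|^2\le\EE\int_0^1\sigma_t^2dt+\delta^2/4$. Hence, by \eqref{eq:J},
\[
J(X)\le\sum_i\EE\int_{s_i}^{s_{i+1}}(\sigma_t-\hs_i)^2dt+\|\hs\|_\infty\frac{\delta}{\sqrt h}+\frac{\delta^2}4 .
\]
As $|\hs_i-\hs(t,M_t)|\le L(h+\delta+|M_t-M_{s_i}|)$, the sum exceeds the cost of $M$ by at most $C(\sqrt h+\delta)$. Lemma~\ref{lem:walk}(i) concludes the proof.
\end{proof}

The grids in \cite{Ma26b} may be irregular and may change with the date. The next theorem shows that this freedom does not lower the threshold.

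\begin{theorem}[Consistency threshold]\label{thm:atoms}
Let $\mu\preceq_c\nu$ with $\mu\ne\nu$. Let $\eta^n$ be chains with $n$ steps whose endpoints converge to $(\mu,\nu)$ and whose marginals have at most $N_n$ atoms each. If $F(\eta^n)\to MOT(\mu,\nu)$, then $N_n/\sqrt n\to\infty$. Conversely, if $\nu$ has compact support and $N_n/\sqrt n\to\infty$, there are such chains with $F(\eta^n)\to MOT(\mu,\nu)$.
\end{theorem}

\begin{proof}
The converse follows from Theorems~\ref{thm:rate} and~\ref{thm:joint}(i), with $\delta_n$ a suitable multiple of $1/N_n$. For the first assertion, suppose that $N_n/\sqrt n$ is bounded along a subsequence. Choose walks with marginals $\eta^n$ and $J(X)\to MOT(\mu,\nu)$, whose flows converge to $(\rho,m)$.

\emph{Many increments are nearly Gaussian.} With $\xi_i$ as in \eqref{eq:xi}, put
\[
w_i:=\EE[\xi_i^2\mid X_i]^{1/2},\qquad g_i:=w_i-\EE[\xi_iZ_i\mid X_i]\ge0 .
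\]
Since $2\hs_iw_i\le\Gamma_iw_i^2+H_0(\Gamma_i,\hs_i)$, the argument of \eqref{eq:lower} gives
\[
\limsup h\sum_i\EE[\hs_i\xi_iZ_i]\le\limsup h\sum_i\EE[\hs_iw_i]\le A:=\int\hs\sqrt\alpha\,d\rho .
\]
By \eqref{eq:J}, \eqref{eq:trunc} and Proposition~\ref{prop:limit}(iii), $(\rho,m)$ minimizes $\Jcal_0$ and both sums converge to $A$. Proposition~\ref{prop:limit}(iv) gives $A>0$. Thus $h\sum_i\EE g_i\to0$, the sums $h\sum_i\EE w_i$ stay away from zero, and the sums $h\sum_i\EE w_i^2$ are bounded.

By the Paley--Zygmund and Markov inequalities, there are $c>0$ and $\theta_n\to0$ such that the sets of atoms $G_i:=\{x:c\le w_i\le1/c,\ g_i\le\theta_n\}$ satisfy $h\sum_i\PP(X_i\in G_i)\ge c$ for large $n$. For $x\in G_i$,
\[
\EE[(\xi_i-w_iZ_i)^2\mid X_i=x]=2w_ig_i\le2\theta_n/c .
\]
Consequently, there are $k_n\to\infty$ and $c'>0$ such that, for large $n$ and all $x\in G_i$:
\begin{enumerate}[label=(\alph*)]
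\item $\eta^n_{i+1}$ has at least $k_n$ atoms in $[x-\sqrt h,x+\sqrt h]$;
\item $\EE[|X_{i+1}-z|\mid X_i=x]\ge|x-z|+c'\sqrt h$ whenever $|z-x|\le\sqrt h$.
\end{enumerate}
For (b) with $z\ge x$, the gain is $2\EE[(X_{i+1}-z)^+\mid X_i=x]\ge2\sqrt h\,\EE[(\xi_i-1)^+\mid X_i=x]$. The case $z\le x$ is symmetric.

\emph{These increments cannot cluster.} Partition $\RR$ into intervals $Q$ of length $\sqrt h$, and let $p_{i,Q}:=\PP(X_i\in G_i\cap Q)$. By (a), for each $i$ at most $3N_n/k_n$ of these numbers are nonzero. If $X'$ is an independent copy of $X$, Jensen's inequality and (b) give
\[
\EE|X_{i+1}-X'_{i+1}|\ge\EE|X_{i+1}-X'_i|\ge\EE|X_i-X'_i|+c'\sqrt h\sum_Qp_{i,Q}^2 .
\]
Summing over $i$ and applying the Cauchy--Schwarz inequality twice, we find
\[
2\EE|X_n|\ge c'\sqrt h\,\frac{k_n}{3N_n}\sum_i\PP(X_i\in G_i)^2\ge\frac{c'c^2}{3}\,\frac{k_n\sqrt n}{N_n}\longrightarrow\infty .
\]
This contradicts $\Law(X_n)\to\nu$.
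\end{proof}

\section{Entropic limits}\label{sec:entropy}

Now let $d=1$ and $\hs\equiv1$. Then $\Jcal_\infty=1+v(\mu,\nu)$ for every flow, so Theorem~\ref{thm:joint} does not identify the optimizers when $\kappa=\infty$. We find them from the next terms in the expansion.

For $\delta\ge0$, let $\Mart_\delta(\mu,\nu)$ be the set of laws of square-integrable martingales from $\mu$ to $\nu$ whose predictable quadratic variation, in their own filtration, has the form $\int_0^t\alpha_s\,ds$. We require the paths to be continuous if $\delta=0$, and to move on $\delta\ZZ$ by jumps $\pm\delta$ if $\delta>0$. Set
\[
\Hcal(P):=\EE_P\int_0^1f(\alpha_t)\,dt .
\]
For $\delta=0$, this is twice the reciprocal specific relative entropy of \cite{BaZh26}.

For $\delta>0$, the martingale property forces upward and downward jumps to have the same intensity $\alpha_t/(2\delta^2)$. Let $R_\delta$ be the law of the random walk that starts from $\mu$ and jumps to each neighbour at rate $1/(2\delta^2)$. The likelihood formula for point processes \cite{Ja75,Le12} gives
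\begin{equation}\label{eq:girsanov}
\Hcal(P)=\delta^2\Ent(P\,|\,R_\delta).
\end{equation}
It also shows that every martingale law from $\mu$ to $\nu$ with finite relative entropy belongs to $\Mart_\delta(\mu,\nu)$. Relative entropy is strictly convex, so there is at most one minimizer with finite entropy. We call it the \emph{martingale Schr\"odinger bridge} of $R_\delta$.

By an \emph{optimal martingale} of the scheme we mean the Markov gluing of optimal couplings along an optimal chain, interpolated as $t\mapsto X_{\lfloor nt\rfloor}$. It exists by Lemma~\ref{lem:walk}.

\begin{theorem}[Entropic limit]\label{thm:entropy}
Suppose that either $\delta_n=\delta>0$ for all $n$, or $\delta_n\to\delta=0$ and $\kappa_n\to\infty$. Let $(\mu_n,\nu_n)$ be a lattice approximation of $(\mu,\nu)$ with $\sup_n\int|y|^p\,d\nu_n<\infty$ for some $p>2$.
\begin{enumerate}
\item The infimum $\Hcal^*$ of $\Hcal$ over $\Mart_\delta(\mu,\nu)$ is finite and attained. With $\ell_n:=\Phi^{-1}\big(1-1/(2\kappa_n^2)\big)$,
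\[
MWT_{1/n,\delta_n}(\mu_n,\nu_n)=1+v_n-\frac{2\ell_n}{\kappa_n}\,v_n+\frac{2}{\kappa_n\ell_n}\big(\Hcal^*-1+o(1)\big).
\]
\item The laws of the optimal martingales are tight in the Skorokhod space $D[0,1]$, and every limit point minimizes $\Hcal$ over $\Mart_\delta(\mu,\nu)$.
\item If $\delta>0$, these laws converge to the martingale Schr\"odinger bridge of $R_\delta$.
\end{enumerate}
\end{theorem}

We prepare the proof by rewriting the cost exactly. Dropping the index $n$ from $\kappa_n$ and $\ell_n$, put
\[
\eps:=\frac1{2\kappa^2}=\frac{h}{2\delta_n^2},\qquad b:=\frac{I(\eps)}{\eps},\qquad
f_\eps(r):=\frac b\eps\big[I(\eps)+\ell\eps(r-1)-I(\eps r)\big]\quad(0\le r\le1/\eps).
\]
Recall that $I'(\eps)=\ell$, $I''=-1/I$ and $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. In particular, $b\sim\ell\sim2\sqrt{\log\kappa}$.

\begin{lemma}\label{lem:feps}
As $\eps\to0$, the following hold.
\begin{enumerate}
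\item $f_\eps\to f$ locally uniformly on $[0,\infty)$, $f_\eps\ge f-o(1)$ uniformly on $[0,1/\eps]$, and $f_\eps\le Cf$ on $[0,\eps^{-1/2}]$.
\item $f_\eps(0)\le1$, and $f_\eps(0)\le f_\eps(r)+2\sqrt r$ for all $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $f_\eps$ and $f$ vanish with their first derivatives at $1$. We have $f''(r)=1/r$ and
\[
rf_\eps''(r)=\frac{I(\eps)/\eps}{I(\eps r)/(\eps r)} .
\]
By concavity of $I$, this ratio is at most $1$ for $r\le1$ and at least $1$ for $r\ge1$. It tends to $1$ for each $r>0$ and is bounded for $r\le\eps^{-1/2}$. Integrating twice gives (i), as well as $f_\eps(0)\le f(0)=1$. For $r\le1$ we get $f_\eps'(r)\ge\log r$, so $f_\eps(0)-f_\eps(r)\le r-r\log r\le2\sqrt r$. For $r\ge1$ the last claim is immediate.
\end{proof}

For a centred integer-valued variable $\xi\sim\pi$, define
\begin{equation}\label{eq:e}
e(\pi):=f_\eps(0)+\frac b{2\eps}\big(\ell\,\EE\xi^2-\MCov(\pi,\gamma_1)\big).
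\end{equation}
For a martingale $X$ on $\delta_n\ZZ$, let $\Ecal(X):=h\sum_i\EE\,e\big(\Law(\Delta X_i/\delta_n\mid\Gcal_i)\big)$. If $X$ goes from $\mu_n$ to $\nu_n$ and each $Z_i$ is coupled optimally with $\Delta X_i$ given $\Gcal_i$, then \eqref{eq:J} becomes
\begin{equation}\label{eq:exact}
J(X)=1+v_n-\frac{2\ell}{\kappa}\,v_n+\frac2{\kappa b}\big(\Ecal(X)-f_\eps(0)\big).
\end{equation}
Thus the scheme minimizes $\Ecal$.

Let $p_k^\pm:=\PP(\pm\xi\ge k)$. Then $\EE\xi^2=\sum_{\pm,k\ge1}(2k-1)p_k^\pm$, and $\MCov(\pi,\gamma_1)=\sum_{\pm,k\ge1}I(p_k^\pm)$ by \eqref{eq:hoeffding}. Therefore
\begin{equation}\label{eq:split}
e(\pi)=\frac12\sum_\pm f_\eps(p_1^\pm/\eps)+\frac b{2\eps}\sum_{\pm,\,k\ge2}\big[(2k-1)\ell p_k^\pm-I(p_k^\pm)\big].
\end{equation}
In particular, a step that moves to each neighbour with probability $\eps r$ has variance $hr$ and contributes $hf_\eps(r)$ to $\Ecal$.

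In the functional $\Ecal$, a large jump costs about $\ell^2$ times its variance. The terminal law can therefore no longer be corrected in one step, as it was in Theorem~\ref{thm:joint}. The following lemma replaces that correction.

\begin{lemma}\label{lem:complete}
In the setting of Theorem~\ref{thm:entropy}, fix $\tau\in(0,1]$ and put $i_n:=\lceil n(1-\tau)\rceil$. Let $\zeta_n\preceq_c\nu_n$ be carried by $\delta_n\ZZ$. For large $n$, there are lattice martingales $(X_i)_{i=i_n}^n$ from $\zeta_n$ to $\nu_n$ whose contributions to $\Ecal$ are bounded. If $v(\zeta_n,\nu_n)\to0$, these contributions are at most $\tau+o(1)$.
\end{lemma}

\begin{proof}
Take a uniformly integrable Skorokhod embedding of $\nu_n$ into a Brownian motion started from $\zeta_n$ \cite{Ob04}, and observe it at its successive visits to distinct lattice points. This gives a simple random walk $W$ on $\delta_n\ZZ$ and a randomized stopping time $N$ with $W_0\sim\zeta_n$ and $W_N\sim\nu_n$. The stopped walk has quadratic variation $\Theta:=\delta_n^2N$. Hence $\EE\Theta=v(\zeta_n,\nu_n)$, and $\EE\Theta^{p/2}\le C$ by the inequalities of Burkholder and Doob.

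We run $W$ at increasing speed. Let $j_n$ be the last index with $1-s_{j_n}\ge\kappa^{-1/2}$, and note that $h=o(\kappa^{-1/2})$. For $i_n\le i<j_n$, put $r_i:=(1-s_i)^{-2}\le\kappa$. Let $S_i$ be a partial sum of independent Bernoulli variables with parameters $2\eps r_k$, $i_n\le k<i$, independent of $(W,N)$. Define
\[
X_i:=W_{S_i\wedge N}\quad(i\le j_n),\qquad X_i:=W_N\quad(i>j_n).
\]
We let $\Gcal_i$ record the past and whether the walk has stopped.

For large $n$ and $1-s_i\le\tau/4$, we have $\delta_n^2\,\EE S_i=h\sum_{i_n\le k<i}r_k\ge\frac12(1-s_i)^{-1}$. Chernoff's bound for $S_i$ and Markov's inequality for $\Theta$ give
\begin{equation}\label{eq:tail}
\PP(S_i<N)\le\PP\big(S_i\le\tfrac12\EE S_i\big)+\PP\big(N>\tfrac12\EE S_i\big)\le C_\tau(1-s_i)^{p/2}.
\end{equation}
After enlarging $C_\tau$, this holds for all $i_n\le i\le j_n$.

Steps in which the walk has stopped contribute at most $\tau f_\eps(0)\le\tau$ in total. By Lemma~\ref{lem:feps}(i), the other steps with $i<j_n$ contribute at most $Ch\sum_ir_i\log r_i\,\PP(S_i<N)$. Fix $\beta\in(0,1/2)$. Use $h\sum_ir_i\PP(S_i<N)\le\EE\Theta$ for the terms with $1-s_i\ge\beta$, and \eqref{eq:tail} for the others. The upper limit of the last sum is then at most
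\[
C\log(1/\beta)\limsup_nv(\zeta_n,\nu_n)+C_\tau\int_0^{\beta}u^{p/2-2}\log(1/u)\,du,
\]
and the integral tends to zero with $\beta$.

Finally, \eqref{eq:e} and $\MCov\ge0$ show that step $j_n$ contributes at most $h+b\ell\,\EE|W_N-X_{j_n}|^2$. By H\"older's inequality and \eqref{eq:tail},
\[
\EE|W_N-X_{j_n}|^2\le\EE[\Theta;S_{j_n}<N]\le C_\tau\kappa^{-(p-2)/4}.
\]
Since $b\ell=O(\log\kappa)$, this contribution tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
\emph{Step 1: large jumps disappear.} For $z\ge0$ and $u\in[0,1]$, we have $I(u)\le zu+\EE(Z-z)^+\le zu+\varphi(z)$. Apply this with $z=k\ell$ in \eqref{eq:split}. Since $\varphi(\ell)=b\eps$, the error satisfies $(b/\eps)\sum_{k\ge2}\varphi(k\ell)=O(b^5\eps^3)\to0$. Moreover,
\[
\sum_{\pm,\,k\ge2}(k-1)p_k^\pm=\tfrac12\EE\big[|\xi|(|\xi|-1)\big]\ge\tfrac14\EE[\xi^2;|\xi|\ge2].
\]
Let $r_i:=\kappa^2\,\PP(\Delta X_i\ne0\mid\Gcal_i)$. By Lemma~\ref{lem:feps}(i) and convexity of $f$, uniformly over lattice martingales,
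\begin{equation}\label{eq:coercive}
\Ecal(X)\ge h\sum_i\EE f(r_i)+\frac{b\ell}4\sum_i\EE\big[|\Delta X_i|^2;|\Delta X_i|>\delta_n\big]-o(1).
\end{equation}

\emph{Step 2: compactness and lower bound.} Consider martingales from $\mu_n$ to $\nu_n$ with $\Ecal(X)$ bounded. Put $M^n_t:=X_{\lfloor nt\rfloor}$ and $A^n_t:=\int_0^tr_{\lfloor ns\rfloor}\,ds$, both extended as constants after time $1$. Since $b\ell\to\infty$, the second sum in \eqref{eq:coercive} tends to zero. Hence, with probability tending to one, $M^n$ has no jump larger than $\delta_n$. Also, $\sup_i|\langle M^n\rangle_{s_i}-A^n_{s_i}|\to0$ in $L^1$, because
\[
0\le\EE[|\Delta X_i|^2\mid\Gcal_i]-hr_i\le\EE\big[|\Delta X_i|^2\one_{\{|\Delta X_i|>\delta_n\}}\mid\Gcal_i\big].
\]

As $f$ is convex and superlinear, $A\mapsto\int_0^1f(\dot A_t)\,dt$ has compact sublevel sets among continuous paths starting at zero. Thus $(A^n)$ is tight and $(\langle M^n\rangle)$ is $C$-tight. By \cite[Theorem~VI.4.13]{JaSh03}, $(M^n)$ is tight.

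Let $(M,A)$ be a limit point. The bound on the $p$-th moments makes $\sup_t|M^n_t|^2$ and $\langle M^n\rangle_1$ uniformly integrable. Hence $M$ and $M^2-A$ are martingales in the filtration of $(M,A)$. Since $A$ is continuous, $M$ has no fixed times of discontinuity. So the convergence also holds in $D[0,1]$, and $M_0\sim\mu$, $M_1\sim\nu$. The paths of $M$ are continuous if $\delta=0$, and move on $\delta\ZZ$ by jumps $\pm\delta$ otherwise.

By lower semicontinuity, $\EE\int_0^1f(\dot A_t)\,dt\le\liminf\Ecal(X)$ along the subsequence. Passing to the filtration of $M$ replaces $\dot A$ by its predictable projection. By Jensen's inequality, $\Law(M)\in\Mart_\delta(\mu,\nu)$ and
\begin{equation}\label{eq:liminfH}
\Hcal(\Law(M))\le\liminf\Ecal(X).
\end{equation}
Lemma~\ref{lem:complete} with $\tau=1$ and $\zeta_n=\mu_n$ shows that $\min\Ecal$ is bounded. Therefore $\Hcal^*\le\liminf\min\Ecal<\infty$.

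\emph{Step 3: upper bound.} Let $P\in\Mart_\delta(\mu,\nu)$ with $\Hcal(P)<\infty$, and let $\tau\in(0,1)$. Compressed linearly onto $[0,1-\tau]$, the martingale has cost
\[
\Hcal_\tau:=(1-\tau)\,\EE_P\int_0^1f\big(\alpha_t/(1-\tau)\big)\,dt,
\]
which tends to $\Hcal(P)$ as $\tau\to0$. Apply Lemma~\ref{lem:density} on $[0,1-\tau]$ to obtain $a$ and $O$. Consider the chain started from $\mu_n$ that moves to each neighbour with probability $\eps\,a(s_i,X_i)$ until it leaves $O$.

These chains converge to the stopped process of the lemma. For $\delta=0$ this follows as in Step~3 of Theorem~\ref{thm:joint}. For $\delta>0$ it is the elementary convergence of chains on a finite set. By \eqref{eq:split} and Lemma~\ref{lem:feps}(i), the costs converge too. A diagonal argument gives nearest-neighbour martingales $(X_i)_{i\le i_n}$ started from $\mu_n$, with $\Law(X_{i_n})\to\nu$ and cost at most $\Hcal_\tau+o(1)$.

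Stop them at the times $T$ of Lemma~\ref{lem:stop}. By Lemma~\ref{lem:feps}(ii), this increases the cost by at most
\[
2h\sum_{i<i_n}\EE[\sqrt{r_i};\,i\ge T]\le2\|X_{i_n}-X_T\|_{L^2}\longrightarrow0 .
\]
The laws $\zeta_n:=\Law(X_T)$ satisfy $\zeta_n\preceq_c\nu_n$ and $v(\zeta_n,\nu_n)\to0$. Continuing with the martingales of Lemma~\ref{lem:complete}, we get $\limsup\min\Ecal\le\Hcal_\tau+\tau$. Letting $\tau\to0$ and optimizing over $P$ gives $\min\Ecal\to\Hcal^*$.

Now (ii) and attainment follow from \eqref{eq:liminfH}, and the expansion in (i) follows from \eqref{eq:exact}. Assertion (iii) follows from (ii) and uniqueness of the bridge.
\end{proof}

\section{Further extensions and applications}\label{sec:extensions}

\paragraph{The Moran model and the Wright--Fisher diffusion.}
Let $\hs\equiv1$, let $\mu$ be the point mass at $x\in(0,1)$, and let $\nu$ be the Bernoulli law with mean $x$. The solution of \eqref{eq:MOT} is the Bass martingale, with instantaneous variance $I(M_t)^2/(1-t)$. In both cases of Theorem~\ref{thm:entropy}, the optimal martingales converge instead to the process with instantaneous variance
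\[
\alpha^*_t=\frac{M_t(1-M_t)}{1-t}.
\]
For $\delta=0$, this time-changed Wright--Fisher diffusion is the unique minimizer of $\Hcal$ by \cite[Theorem~3.1]{BaZh26}. For other marginals with $\delta=0$, we claim only the subsequential convergence stated in Theorem~\ref{thm:entropy}(ii).

For $\delta>0$ with $x,1\in\delta\ZZ$, the process is the neutral Moran model run on the clock $-\log(1-t)$. It has $\EE\alpha^*_t=x(1-x)$, and hence finite entropy. To verify its optimality, take any $P$ with $\Hcal(P)<\infty$ and write
\[
f(\alpha)=\big[\alpha\log(\alpha/\alpha^*)-\alpha+\alpha^*\big]+1-\alpha^*+\alpha\log\alpha^* .
\]
Note that $\alpha=\alpha^*=0$ once $M\in\{0,1\}$. By Dynkin's formula, $\EE\int_0^1\alpha_t\log(M_t(1-M_t))\,dt$ depends only on $\mu$ and $\nu$. Moreover, $\EE[M_t(1-M_t)]=\EE\int_t^1\alpha_s\,ds$ implies
\[
\EE\int_0^1\alpha_t^*\,dt=\EE\int_0^1\alpha_t\log\frac1{1-t}\,dt,
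\]
which is finite by Young's inequality. So $\Hcal(P)$ equals a constant plus the expected integral of the bracket. The bracket is nonnegative and vanishes exactly when $\alpha=\alpha^*$.

\paragraph{A Black--Scholes reference freezes the price.}
If $\hs$ does not depend on time, then
\[
MOT_\infty(\mu,\nu)=v(\mu,\nu)+\min_{\mu\preceq_c\zeta\preceq_c\nu}\int\|\hs\|^2\,d\zeta .
\]
Indeed, each $\rho_t$ is such a $\zeta$, and a flow may jump to $\zeta$ at time $0$ and to $\nu$ at time $1$.

Let $d=1$, let $\nu$ be supported in a compact subinterval of $(0,\infty)$, and let $\hs(x)=cx$ there. By strict convexity, every minimizer has $\rho_t=\mu$ for a.e.\ $t$. Suppose that $\delta_n\to0$ and $\kappa_n\to\infty$. Theorem~\ref{thm:joint} and the monotonicity of second moments then give $\EE|X_{\lfloor nt\rfloor}-X_0|^2\to0$ for every $t<1$. The calibrated price stays constant and makes its whole move at maturity.

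\paragraph{Sharpness of the error bound.}
Let $d=1$, $\hs\equiv1$, $M_0=0$ and $\nu=\gamma_a$. By Jensen's inequality, the constant covariance $\alpha=a$ is optimal for every $\kappa$. Therefore
\[
MOT_\kappa-MOT=2\big(\sqrt a-\QC_\kappa(a,1)\big).
\]
For $a=\kappa^2$, scaling shows that this equals $2(1-\QC_1(1,1))\kappa>0$. The term $\delta/\sqrt h$ in Theorem~\ref{thm:rate} thus has the optimal order, uniformly over the marginals. For $a=1$ the reference is already calibrated, yet by Example~\ref{ex:round} the scheme retains a bias asymptotic to $\kappa^2/12$.

\paragraph{Finitely many option prices.}
The walk in the proof of Theorem~\ref{thm:rate} has marginals $\Law(M_{s_i})^\delta$. It therefore preserves the price of every payoff that is affine between lattice points. The constructions proving \eqref{eq:Gh} preserve all marginals on the partition. Hence both bounds of Theorem~\ref{thm:rate} remain valid when the initial law is prescribed on $\delta\ZZ$ and the other constraints are call or put prices, with strikes in $\delta\ZZ$ and maturities in the partition. The constant then depends on $\hs$ and on the optimal value. Choosing $\delta$ of order $h$ gives the fully discrete scheme the accuracy $O(\sqrt h)$ proved in \cite{Ma26b} without grids.

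\appendix
\section{Appendix}

The first lemma adapts the mollification used in \cite{Tr16,HuTr19}. The same proof applies on any time interval.

\begin{lemma}\label{lem:density}
Let $(\rho,m)\in\FP(\mu,\nu)$, $\kappa\in[0,\infty]$ and $\beta>0$. There are a smooth positive definite field $a$, equal to $\Id$ outside a compact set, and an open ball $O$ with $\mu(\partial O)=0$, with the following property. Let $M$ be the driftless diffusion with covariance $a$ and initial law $\mu$, stopped at its exit time $T$ from $O$, and put $a_t:=a(t,M_t)\one_{\{t<T\}}$. Then
\[
\Wcal_2(\Law(M_1),\nu)\le\beta,\qquad\EE\int_0^1\Lcal_\kappa(t,M_t,a_t)\,dt\le\Jcal_\kappa(\rho,m)+\beta .
\]
For $d=1$ and $P\in\Mart_\delta(\mu,\nu)$, one can instead obtain $\EE\int_0^1f(a_t)\,dt\le\Hcal(P)+\beta$ as the second inequality. If $\delta>0$, the diffusion is replaced by the chain on $\delta\ZZ$ that jumps to each neighbour at rate $a/(2\delta^2)$.
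\end{lemma}

\begin{proof}
Extend the flow by $\rho_t=\mu$ for $t<0$ and $\rho_t=\nu$ for $t>1$, with $m=0$ outside $[0,1]$. Convolve in time with a smooth density supported in $(-\theta,\theta)$, and rescale $[-2\theta,1+2\theta]$ affinely onto $[0,1]$. The result $(\widetilde\rho,\widetilde m)\in\FP(\mu,\nu)$ is smooth in time, and $\widetilde m_t=0$ for small $t$. Put
\[
\rho^\theta_t:=\widetilde\rho_t*\gamma_{\theta t},\qquad m^\theta_t:=\widetilde m_t*\gamma_{\theta t}+\theta\,\Id\,\rho^\theta_t .
\]
This is a flow from $\mu$ to $\nu*\gamma_\theta$, and $m^\theta=a^\theta\rho^\theta$ with $a^\theta\ge\theta\,\Id$ smooth on $[0,1]\times\RR^d$.

Under $\rho^\theta$, the point $(t',x')$ is a random perturbation of a point $(t,x)$ of the extended flow, with mean square displacement $O(\theta)$. Moreover,
\[
a^\theta(t',x')\ge(1+4\theta)\,\EE[\alpha(t,x)\mid t',x']+\theta\,\Id,
\]
with equality if $m^s=0$. Since $\QC_\kappa$ is concave and nondecreasing in $\alpha$ and $\sqrt{\tr\alpha}$-Lipschitz in $S$, Jensen's inequality gives $\limsup_{\theta\to0}\Jcal_\kappa(\rho^\theta,m^\theta)\le\Jcal_\kappa(\rho,m)$.

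As $\int\tr a^\theta\,d\rho^\theta<\infty$, the superposition principle \cite[Theorem~2.5]{Tr16} provides a continuous square-integrable martingale with covariance $a^\theta(t,M_t)$ and marginals $\rho_t^\theta$. Stop it on leaving a ball. As the radius tends to infinity, its terminal value converges in $L^2$. Its cost converges too, because the integrand is bounded after the exit. Finally, modify $a^\theta$ outside the ball. By local uniqueness for smooth elliptic coefficients, this does not affect the stopped process.

For $P\in\Mart_0(\mu,\nu)$, use the flow with $\rho_t=\Law(M_t)$ and $\alpha(t,x)=\EE[\alpha_t\mid M_t=x]$. The same argument applies, by convexity of $f$ and the bound $f((1+4\theta)r+\theta)\le(1+4\theta)f(r)+C\theta(1+r)$.

For $\delta>0$, the flow solves \eqref{eq:FP} with the discrete Laplacian, and we replace $\gamma_t$ by the time-$t$ law of the lattice random walk started at zero. The minimal chain with rates $a^\theta/(2\delta^2)$ has marginals at most $\rho_t^\theta$, by minimality among nonnegative solutions of the forward equation. Its expected number of jumps is therefore finite. So it does not explode, and its marginals equal $\rho^\theta_t$. The rest of the proof is unchanged.
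\end{proof}

\begin{lemma}\label{lem:stop}
Let $d=1$ and let $(\mu_n,\nu_n)$ be a lattice approximation of $(\mu,\nu)$. For each $n$, let $(X_i)_{i\le j}$ be a martingale on $\delta_n\ZZ$, with $j=j(n)$. Assume that $X_0\sim\mu_n$, $\Law(X_j)\to\nu$ and $|\Delta X_i|\le\delta_n+\omega_n$, where $0\le\omega_n\to0$. Then, for large $n$, there are randomized stopping times $T\le j$ such that $\Law(X_T)\preceq_c\nu_n$ and $\|X_j-X_T\|_{L^2}\to0$.
\end{lemma}

\begin{proof}
For a measure or a random variable $Y$, let $u_Y(z):=\EE|Y-z|$ be its potential. For equal means, the convex order is the pointwise order of potentials, and $\int(u_\nu-u_\mu)\,dz=v(\mu,\nu)$. The functions $D_n:=u_{\nu_n}-u_{\mu_n}$ and $D'_n:=u_{X_j}-u_{\mu_n}$ converge uniformly to $D:=u_\nu-u_\mu$. By Scheff\'e's lemma, they also converge in $L^1$.

Fix $\theta\in(0,1)$ and let $U:=\{D>\theta\}$, a bounded open set. Let $S$ be the first index with $X_i\notin U$, or $j$ if there is none. Put $T=0$ with an independent probability $\theta$, and $T=S$ otherwise. Then $u_{X_T}-u_{\mu_n}\le(1-\theta)D'_n$.

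On the closed $\omega_n$-neighbourhood of $U$, we have $D\ge\theta/2$ for large $n$, and hence $(1-\theta)D_n'\le D_n$. At a lattice point $z$ outside this neighbourhood, $u_{X_T}(z)=u_{\mu_n}(z)$, because no step starting in $U$ passes beyond $z$. Potentials are affine between lattice points, so $\Law(X_T)\preceq_c\nu_n$.

Next, the function
\[
w(z):=u_{X_j}(z)-u_{X_S}(z)=\EE\big[(|X_j-z|-|X_S-z|)\one_{\{X_S\notin U\}}\big]
\]
satisfies $0\le w\le D_n'$ and is convex on each component of $U$. Hence $w\le\sup_{U^c}D'_n\le\theta+o(1)$ everywhere. It follows that
\[
\limsup_n\EE|X_j-X_T|^2\le\limsup_n\int(\theta D_n'+w)\,dz\le\theta\,v(\mu,\nu)+\int\min(\theta,D)\,dz .
\]
The right-hand side tends to zero with $\theta$, and a diagonal choice $\theta_n\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
(i) The measures $\rho_n$ are tight because their time slices are dominated by $\nu_n$ in convex order. The total mass of $\tr m_n$ is $v(\mu_n,\nu_n)$. Testing \eqref{eq:FP} with a smoothing of $(|x|-R)_+^2$ bounds its mass outside the ball of radius $3R$ by $C\int_{|x|>R/2}|x|^2d\nu_n$. So $(m_n)$ is tight, and \eqref{eq:FP} passes to the limit.

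(ii) The inequality ``$\le$'' in \eqref{eq:dual} follows from Lemma~\ref{lem:QC}(i). For the converse, take a dense sequence of matrices $\Gamma^{(k)}>0$. The functions $\min_{k\le K}\{\langle\Gamma^{(k)},\alpha\rangle+H_\kappa(\Gamma^{(k)},\hs)\}$ are $\rho$-integrable and decrease to $2\QC_\kappa(\alpha,\hs)$. For large $K$, choose a Borel field attaining the minimum. Redefine it as a small multiple of $\Id$ on a $\rho$-null set carrying $m^s$. Then approximate it $(\rho+\tr m)$-a.e.\ by Lipschitz fields with values in the convex hull of its finite range. This proves \eqref{eq:dual}. In particular, $\Jcal_\kappa$ is weakly lower semicontinuous, so (i) gives a minimizer.

(iii) A martingale admissible in \eqref{eq:MOT} defines a flow with $\alpha(t,x)=\EE[\sigma_t\sigma_t^T\mid M_t=x]$. Since $\langle\sigma,\hs\rangle\le\QC_0(\sigma\sigma^T,\hs)$, Jensen's inequality gives $MOT_0\le MOT$.

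For the converse, let $G_h(\mu,\nu)$ be the infimum of $J$ over all walks in $\RR^d$ from $\mu$ to $\nu$. We claim that
\begin{equation}\label{eq:Gh}
\big|G_h(\mu,\nu)^{1/2}-MOT(\mu,\nu)^{1/2}\big|\le L\big(h^2+h\,v(\mu,\nu)\big)^{1/2}.
\end{equation}
This is a version of \cite[Theorem~3.3]{Ma26b} for Gaussian kernels. An admissible $M$ gives the walk $X_i=M_{s_i}$, $Z_i=h^{-1/2}(B_{s_{i+1}}-B_{s_i})$, whose cost is $\sum_i\EE\int_{s_i}^{s_{i+1}}\|\sigma_t-\hs_i\|^2dt$. By Minkowski's inequality, the square roots of the two costs differ by at most the right-hand side of \eqref{eq:Gh}.

Conversely, take any walk, and keep its two-time marginals. By Brenier's theorem and the invertibility of $\hs$, we may assume, without increasing $J$, that $X_{i+1}$ is a function of $(X_i,Z_i)$. Take the $Z_i$ to be the normalized increments of $B$, and let $M_t$ be the conditional expectation of $X_n$ given $X_0$ and $B$ up to time $t$. Then $M$ is admissible and $M_{s_i}=X_i$. This proves \eqref{eq:Gh}.

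By \eqref{eq:Gh} and Lemma~\ref{lem:walk}(iii), $MOT$ is lower semicontinuous. The diffusion of Lemma~\ref{lem:density} is realized by the Lipschitz coefficient $\sigma=a\hs(\hs^Ta\hs)^{-1/2}$, for which $\sigma\sigma^T=a$ and $\|\sigma-\hs\|^2=\Lcal_0(t,x,a)$. Letting $\beta\to0$ gives $MOT\le MOT_0$.

(iv) We first show that every flow satisfies
\begin{equation}\label{eq:strict}
MOT_0(\mu,\nu)<v(\mu,\nu)+\int\|\hs\|^2d\rho .
\end{equation}
Put $\eta_i:=\rho_{s_i}$ and $D_i:=\sup_{\pi\in\Mart(\eta_i,\eta_{i+1})}\int|y-x|\,d\pi$. Since $\mu\ne\nu$, we have $\sum_iD_i>0$. By Strassen's theorem and Jensen's inequality, $\Wcal_1(\eta_i,\zeta)\le D_i$ whenever $\eta_i\preceq_c\zeta\preceq_c\eta_{i+1}$.

Choose a Markov martingale with marginals $\eta_i$ and $\EE|\Delta X_i|\ge D_i/2$. Couple its steps with the increments of $B$ by Brenier maps, and interpolate as in (iii) by a martingale $dM_t=\sigma_t\,dB_t$. The marginals of $M$ and the $\rho_t$ both lie between $\eta_i$ and $\eta_{i+1}$ on $[s_i,s_{i+1}]$. Hence
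\[
\EE\int_0^1\|\hs(t,M_t)\|^2dt\le\int\|\hs\|^2d\rho+Ch\sum_iD_i .
\]

The bound $I(u)\ge\sqrt{2/\pi}\min(u,1-u)$ and \eqref{eq:hoeffding}, applied to the best coordinate, give $\MCov(\Law(\xi),\gamma_1)\ge c\,\EE|\xi|$ for every centred $\xi$, with $c=c(d)>0$. By \eqref{eq:QC0} and It\^o's isometry,
\[
\EE\int_0^1\QC_0(\sigma_t\sigma_t^T,\hs(t,M_t))\,dt\ge\lambda\,\EE\int_0^1\tr\sigma_t\,dt\ge\frac{\lambda c}2\sqrt h\sum_iD_i .
\]
The flow of $M$ therefore has $\Jcal_0\le v(\mu,\nu)+\int\|\hs\|^2d\rho+(Ch-\lambda c\sqrt h)\sum_iD_i$. Taking $h$ small proves \eqref{eq:strict}, and with it the first assertion.

Finally, suppose that $\kappa>0$ and $MOT_\kappa=MOT_0$. A minimizer of $\Jcal_\kappa$ then also minimizes $\Jcal_0$ and satisfies $\QC_\kappa(\alpha,\hs)=\QC_0(\alpha,\hs)$ $\rho$-a.e. By Lemma~\ref{lem:QC}(ii), $\alpha=0$ $\rho$-a.e., which contradicts the first assertion.
\end{proof}

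\end{document}
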